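# A Short Proof of PCA Consistency for Non-Gaussian Data in High Dimension, Low Sample Size Context

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorems of Yata and Aoshima (2009) on the leading sample eigenvalues in a spiked covariance model. As in their work, the sphered variables have bounded fourth moments and may be dependent, and an eigenvalue of order $d^{\alpha}$, $\alpha>0$, is estimated from $n\to\infty$ observations with $d^{2-2\alpha}/n\to0$. One variance computation places the sample covariance matrix between two diagonal matrices. The min-max principle then gives consistency and, for a simple eigenvalue, an expansion with error $o_p(n^{-1/2})$. Asymptotic normality follows when the squared sphered scores obey a nondegenerate central limit theorem. We also recover their theorems on principal component directions and scores for simple eigenvalues, and their corollaries for independent sphered variables.

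**Key Words:** Asymptotic normality; Consistency; Diagonal scaling; HDLSS; Min-max principle; Principal component analysis; Spiked covariance model.

## 1. Introduction

In High Dimension, Low Sample Size (HDLSS) data, many directions of small variance can together obscure a direction of large variance. A basic question for Principal Component Analysis (PCA) is how fast the sample size $n$ must grow with the dimension $d$ to prevent this. Johnstone (2001) and Paul (2007) studied Gaussian data with $n$ proportional to $d$, while Hall et al. (2005) and Jung and Marron (2009) kept $n$ fixed. Yata and Aoshima (2009) gave growth conditions for consistency and asymptotic normality of spiked sample eigenvalues under bounded fourth moments, with no independence or mixing among the variables. Their proof works with the dual covariance matrix. It rests on five lemmas, which include repeated squaring of the noise matrix and an induction over groups of spikes of equal order.

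Yata and Aoshima (2013) later widened the eigenvalue model. Much other work assumes more about the distribution. See Shen et al. (2016) and Cai et al. (2020) for independent underlying variables, Wang and Fan (2017) and Nakayama (2026) for sub-Gaussian variables, and Dinh et al. (2026) for a Schur complement reduction under eighth-order moment conditions.

The closest work, and the shortest earlier route known to us under fourth moments alone, is the relative perturbation theory of Jirak and Wahl (2018); see also Wahl (2019). It has three stages. A weighted norm of the perturbation first locates the sample eigenvalue, which already gives consistency. A contraction argument next controls the sample eigenvector. That control is then turned into the eigenvalue expansion needed for asymptotic normality.

In this paper, we show that the first stage alone can give the expansion. To study the $i$-th eigenvalue, we move the $(i,i)$ entry of the sample covariance matrix out of the perturbation, and we give the $i$-th coordinate the small weight $n^{-1/2}$. Consistency and the expansion then follow from the same inequality. The proof uses only the variance of a sample mean, Markov's inequality and the min-max principle. It involves no sample eigenvector, resolvent, series or induction, and it treats all orders of spikes at once.

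The ingredients have precedents. The weighted sum of squares that we estimate is a variant of the one in Proposition 1 of Jirak and Wahl (2018). Relative eigenvalue bounds by scaling appear in Barlow and Demmel (1990), Ostrovskii and Rudi (2019), and Barzilai and Shamir (2024). Shrinking one weight is an analogue of the rescaling of a single Gershgorin disc in Wilkinson (1965, Chapter 2). Our contribution is the choice of center and weights that makes the other two stages unnecessary for the eigenvalues.

## 2. HDLSS setting

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$ have i.i.d. columns in $\mathbf R^d$ with mean zero and covariance matrix $\mathbf H\boldsymbol\Lambda\mathbf H^T$. Here $\mathbf H=[\mathbf h_1,\dots,\mathbf h_d]$ is orthogonal and $\boldsymbol\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d\ge0$. Write $\mathbf X=\mathbf H\boldsymbol\Lambda^{1/2}\mathbf Z$, where $\mathbf Z=(z_{jl})$ has i.i.d. columns with mean zero and identity covariance matrix. Let $\mathbf z_j^T$ be the $j$-th row of $\mathbf Z$. Rows with $\lambda_j=0$ do not affect the data and may be filled with independent random signs.

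Throughout, we assume that $E(z_{jl}^4)\le M$ for a constant $M$, and that

$$\lambda_j=a_jd^{\alpha_j}\quad(j\le m),\qquad \lambda_j=c_j\quad(j>m),\tag{1}$$

where $m$, $a_j>0$, $\alpha_1\ge\dots\ge\alpha_m>0$ and $c_j\ge0$ are constants. Put $c=c_{m+1}$. Limits are taken as $d\to\infty$ with $n=n(d)$. The distribution of a column of $\mathbf Z$ may vary with $d$, and we do not require $d>n$.

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ be the eigenvalues of $\mathbf S=n^{-1}\mathbf X\mathbf X^T$. The nonzero ones are also those of the dual matrix $\mathbf S_D=n^{-1}\mathbf X^T\mathbf X$. We call $\lambda_i$ *simple* if it has multiplicity one for all large $d$. If $\lambda_1,\dots,\lambda_m$ are distinct, each of them is simple.

## 3. Consistency and asymptotic normality of eigenvalues

Theorems and corollaries are numbered as in Yata and Aoshima (2009). All proofs are in the Appendix.

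**Theorem 1.** *Fix $i\le m$. Suppose that one of the following holds:*

(i) *$\alpha_i>1$ and $n\to\infty$;*

(ii) *$\alpha_i\in(0,1]$ and $d^{2-2\alpha_i}/n\to0$.*

*Then*

$$\hat\lambda_i/\lambda_i=1+o_p(1).\tag{2}$$

**Theorem 2.** *In the setting of Theorem 1, let $\lambda_i$ be simple. Then*

$$\frac{\hat\lambda_i}{\lambda_i}=\frac1n\sum_{l=1}^nz_{il}^2+o_p(n^{-1/2}).\tag{3}$$

*Suppose also that $M_i=\mathrm{Var}(z_{i1}^2)$ is bounded away from zero. Then*

$$\sqrt{\frac n{M_i}}\left(\frac{\hat\lambda_i}{\lambda_i}-1\right)\Rightarrow N(0,1)\tag{4}$$

*if and only if $(nM_i)^{-1/2}\sum_{l=1}^n(z_{il}^2-1)\Rightarrow N(0,1)$. In particular, (4) holds if the law of $z_{i1}$ does not vary with $d$ or, more generally, if $z_{i1}^4$ is uniformly integrable over $d$.*

**Remark 1.** Yata and Aoshima (2009) apply the central limit theorem to $\sum_l z_{il}^2$ just before their equation (28), as one may when the law of $z_{i1}$ is fixed. Theorem 2 makes this implicit hypothesis explicit, and the equivalence shows that nothing is lost.

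The hypothesis cannot be dropped for varying laws. Let $z_{i1}$ be symmetric, with $z_{i1}^2=1+n$ with probability $1/(n^2+1)$ and $z_{i1}^2=1-1/n$ otherwise. Then $E(z_{i1}^2)=M_i=1$, but $\sum_l(z_{il}^2-1)=-1$ with probability tending to one.

Independence permits a smaller sample.

**Corollary 1.** *Fix $i\le m$. If all the $z_{jl}$ are independent, $n\to\infty$ and $d^{1-\alpha_i}/n\to0$, then (2) holds.*

## 4. Consistency of PC directions

The $i$-th sample Principal Component (PC) direction is a unit eigenvector $\hat{\mathbf h}_i$ of $\mathbf S$ for $\hat\lambda_i$. We choose its sign so that $\mathbf h_i^T\hat{\mathbf h}_i\ge0$.

**Theorem 3.** *In the setting of Theorem 1, let $\lambda_i$ be simple. Then $\mathbf h_i^T\hat{\mathbf h}_i=1+o_p(n^{-1/2})$. In particular, $\mathrm{Angle}(\hat{\mathbf h}_i,\mathbf h_i)\xrightarrow{p}0$.*

**Corollary 2.** *In the setting of Corollary 1, let $\lambda_i$ be simple. Then $\mathrm{Angle}(\hat{\mathbf h}_i,\mathbf h_i)\xrightarrow{p}0$.*

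## 5. Principal component scores

The score $s_{il}=\mathbf h_i^T\mathbf x_l$ is estimated by $\hat s_{il}=\hat{\mathbf h}_i^T\mathbf x_l$. Denote the average squared error by $V(\hat s_i)=n^{-1}\sum_{l=1}^n(\hat s_{il}-s_{il})^2$.

**Theorem 4.** *Under the assumptions of Theorem 3, $V(\hat s_i)/\lambda_i=o_p(n^{-1/2})$.*

**Corollary 3.** *Under the assumptions of Corollary 2, $V(\hat s_i)/\lambda_i=o_p(1)$.*

When $\hat\lambda_i>0$, the vector $\hat{\mathbf u}_i=(n\hat\lambda_i)^{-1/2}\mathbf X^T\hat{\mathbf h}_i$ is a unit eigenvector of $\mathbf S_D$ for $\hat\lambda_i$.

**Corollary 4.** *Under the assumptions of Theorem 3, $\mathrm{Angle}(\hat{\mathbf u}_i,\mathbf z_i)\xrightarrow{p}0$.*

## Appendix

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. Fix $i\le m$, and put $\mu_j=\lambda_j/\lambda_i$ and $\hat\mu=\hat\lambda_i/\lambda_i$. Then $\hat\mu$ is the $i$-th largest eigenvalue of

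$$\mathbf A=\lambda_i^{-1}\mathbf H^T\mathbf S\mathbf H,\qquad A_{jk}=\sqrt{\mu_j\mu_k}\;\frac1n\sum_{l=1}^nz_{jl}z_{kl}.$$

Each entry is a mean of i.i.d. terms, and $E(z_{jl}^2z_{kl}^2)\le M$ by the Cauchy–Schwarz inequality. Hence

$$E(\mathbf A)=\mathrm{diag}(\mu_1,\dots,\mu_d),\qquad \mathrm{Var}(A_{jk})\le M\mu_j\mu_k/n.\tag{5}$$

For $\tau>0$, define $\mathbf D=\mathrm{diag}(D_j)$ and $\mathbf W=\mathrm{diag}(w_j)$ by

$$D_i=A_{ii},\quad w_i=\tau;\qquad D_j=\mu_j,\quad w_j=1+\mu_j\quad(j\ne i).$$

Let $\mathbf G=\mathbf W^{-1/2}(\mathbf A-\mathbf D)\mathbf W^{-1/2}$ and $\delta=\|\mathbf G\|$. Finally, put

$$r=\sum_{j\ne i}\frac{\mu_j}{1+\mu_j},\qquad g=\min\Big\{1,\ \min_{j\ne i}|\mu_j-1|\Big\}.$$

By (1), $r\le m+cd/\lambda_i$.

**Lemma 1.** $E(\delta^2)\le (M/n)(2r/\tau+r^2)$.

*Proof.* We have $\delta^2\le\sum_{j,k}G_{jk}^2$ and $G_{ii}=0$. For every other entry, (5) gives

$$E(G_{jk}^2)\le\frac Mn\,\frac{\mu_j}{w_j}\,\frac{\mu_k}{w_k}.\tag{6}$$

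These bounds sum to $2Mr/(n\tau)$ over row $i$ and column $i$, and to $Mr^2/n$ over the remaining entries. $\square$

**Lemma 2.** *If $\delta\le1$, then*

$$\min\{A_{ii}-\tau\delta,\ 1+g-3\delta\}\ \le\ \hat\mu\ \le\ \max\{A_{ii}+\tau\delta,\ 1-g+2\delta\}.\tag{7}$$

*Proof.* By the definition of $\delta$, $|\mathbf x^T(\mathbf A-\mathbf D)\mathbf x|\le\delta\,\mathbf x^T\mathbf W\mathbf x$ for all $\mathbf x$. By the min-max principle (Bhatia, 1997, Corollary III.1.2), $\hat\mu$ is at least the minimum of $\mathbf x^T\mathbf A\mathbf x$ over unit vectors supported on $\{1,\dots,i\}$, and at most its maximum over unit vectors supported on $\{i,\dots,d\}$. Therefore

$$\min_{j\le i}(D_j-\delta w_j)\le\hat\mu\le\max_{j\ge i}(D_j+\delta w_j).$$

The terms with $j=i$ are $A_{ii}\mp\tau\delta$. For $j<i$ we have $\mu_j\ge1+g$, so $D_j-\delta w_j=(1-\delta)\mu_j-\delta\ge1+g-3\delta$. For $j>i$ we have $\mu_j\le1-g$ and $w_j\le2$, so $D_j+\delta w_j\le1-g+2\delta$. $\square$

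*Proof of Theorems 1 and 2.* Under (i) or (ii), $n\to\infty$ and $r/\sqrt n\to0$. Take $\tau=n^{-1/2}$. Lemma 1 gives

$$E(\delta^2)\le M\big(2r/\sqrt n+r^2/n\big)\to0.$$

Thus $\delta=o_p(1)$, and $A_{ii}=1+o_p(1)$ by (5). Since $g\ge0$, (7) proves (2).

Now let $\lambda_i$ be simple. By (1), each neighbor $\mu_{i\pm1}$ is a constant other than $1$ or tends to $0$ or $\infty$. So $g$ is bounded away from zero for large $d$. With probability tending to one, we then have $|A_{ii}-1|\le g/2$ and $\delta\le g/6$. On this event the minimum and the maximum in (7) equal their first arguments, so

$$|\hat\mu-A_{ii}|\le\tau\delta.\tag{8}$$

As $\tau\delta=o_p(n^{-1/2})$, this is (3). The statements about (4) follow from Slutsky's lemma and Lindeberg's central limit theorem. $\square$

This completes the proof of the main theorems.

**Remark 2.** The bounds of Jirak and Wahl (2018) give the sharper remainder $O_p\{(1+r)/n\}$ in (3). So does the proof above. Take $\tau=K(1+r)/n$ for a constant $K>0$. By Lemma 1, $P(\delta>g/6)\le72M/(Kg^2)+o(1)$. Hence (8) gives $P\{|\hat\mu-A_{ii}|>K(1+r)/n\}\le72M/(Kg^2)+o(1)$.

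*Proof of Corollary 1.* Here $d/(n\lambda_i)\to0$ and $r/n\to0$. Take $\tau=1$. By (5) and (7), it suffices to show that $\delta=o_p(1)$. Along those $d$ with $n>d^2$ we have $r^2/n\to0$, and Lemma 1 applies. We may therefore assume that $n\le d^2$.

By (6), the entries $G_{jk}$ with $\min(j,k)\le m$ have expected sum of squares at most $2Mm(1+r)/n\to0$. The block of $\mathbf G$ with $j,k>m$ has norm at most $(c/\lambda_i)(\|\mathbf B\|/n+1)$, where $\mathbf B=\sum_{j>m}\mathbf z_j\mathbf z_j^T$. It remains to show that $\|\mathbf B\|=o_p(n\lambda_i)$.

We truncate and follow the method of Ahlswede and Winter (2002). Put $R=n(1+\lambda_i^{1/2})$ and $\mathbf Y_j=R^{-1}\mathbf z_j\mathbf z_j^T\,1(\|\mathbf z_j\|^2\le R)$. Chebyshev's inequality gives

$$P\Big(\mathbf B\ne R\sum_{j>m}\mathbf Y_j\Big)\le\sum_{j>m}P(\|\mathbf z_j\|^2>R)\le\frac{Md}{n\lambda_i}\to0.$$

The $\mathbf Y_j$ are independent and have eigenvalues in $[0,1]$, where $e^x\le1+2x$. Since $E(\mathbf z_j\mathbf z_j^T)=\mathbf I_n$, we get $\|E(e^{\mathbf Y_j})\|\le1+2/R$. The Golden–Thompson inequality states that $\mathrm{tr}\,e^{\mathbf P+\mathbf Q}\le\mathrm{tr}(e^{\mathbf P}e^{\mathbf Q})$ for symmetric $\mathbf P,\mathbf Q$ (Bhatia, 1997, Section IX.3). Using it to remove one summand at a time, we obtain

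$$E\exp\Big\|\sum_{j>m}\mathbf Y_j\Big\|\le E\,\mathrm{tr}\exp\Big(\sum_{j>m}\mathbf Y_j\Big)\le n(1+2/R)^d\le ne^{2d/R}.$$

By Jensen's and Markov's inequalities, $\|\mathbf B\|=O_p(R\log n+d)$. This is $o_p(n\lambda_i)$, because $\log n\le2\log d=o(\lambda_i^{1/2})$ and $d=o(n\lambda_i)$. $\square$

*Proof of Theorem 3.* We use the contraction argument of Jirak and Wahl (2018) and Wahl (2019, Lemma 5), with our weights and $\tau=n^{-1/2}$. Let $\mathbf v=\mathbf H^T\hat{\mathbf h}_i$ and $\mathbf y=\mathbf W^{1/2}\mathbf v$. The equation $\mathbf A\mathbf v=\hat\mu\mathbf v$ gives

$$\frac{\hat\mu-\mu_j}{1+\mu_j}\,y_j=(\mathbf G\mathbf y)_j\qquad(j\ne i).$$

We have $|1-\mu_j|/(1+\mu_j)\ge g/3$ for $j\ne i$, and $\hat\mu=1+o_p(1)$. So, with probability tending to one, all the coefficients on the left have modulus at least $g/4$. Then $q=\sum_{j\ne i}y_j^2$ satisfies

$$(g/4)^2q\le\delta^2\|\mathbf y\|^2\le\delta^2(\tau+q).$$

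As $\delta=o_p(1)$, it follows that $q=o_p(\tau)$. Since $v_i=\mathbf h_i^T\hat{\mathbf h}_i\in[0,1]$ and $w_j\ge1$ for $j\ne i$,

$$0\le1-v_i\le1-v_i^2\le q=o_p(\tau).\tag{9}$$

This proves the theorem. $\square$

*Proof of Theorem 4.* Since $\mathbf S\hat{\mathbf h}_i=\hat\lambda_i\hat{\mathbf h}_i$, (8) and (9) give

$$\frac{V(\hat s_i)}{\lambda_i}=\frac{(\hat{\mathbf h}_i-\mathbf h_i)^T\mathbf S(\hat{\mathbf h}_i-\mathbf h_i)}{\lambda_i}=(A_{ii}-\hat\mu)+2\hat\mu(1-v_i)=o_p(\tau),\tag{10}$$

where $\tau=n^{-1/2}$. $\square$

*Proof of Corollaries 2 and 3.* The derivations of (8)–(10) use only that $n\to\infty$, that $\delta=o_p(1)$ and that $\lambda_i$ is simple. By the proof of Corollary 1, they apply with $\tau=1$. $\square$

*Proof of Corollary 4.* With probability tending to one, $\hat\mu$ and $A_{ii}$ are positive. From $\mathbf z_i=\lambda_i^{-1/2}\mathbf X^T\mathbf h_i$ we then get $\hat{\mathbf u}_i^T\mathbf z_i/\|\mathbf z_i\|=(\hat\mu/A_{ii})^{1/2}v_i=1+o_p(1)$. $\square$
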